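# Why Can Self-Supervised Encoders Trained on Non-IID Data Be Averaged? A Stability Theorem for the Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized self-supervised learning (Dec-SSL) works well with plain weight averaging, even after long local training on heterogeneous data. The existing explanation is that local minimizers span similar subspaces. This does not imply that their weights can be averaged. We prove the missing statement for the linear SSL objective of Wang et al. (2023), trained by gradient flow.

Start two runs from the same Gaussian initialization, with $d\times d$ data second moments $X$ and $Y$, where $\|X\|\le1$. At any given time $T\ge1$, with probability $0.99$, their weights differ in Frobenius norm by at most $\tilde O(\min\{T,1/\gamma\})\,(\|X-Y\|_F+1/d)$. Here $\gamma$ is the eigengap of $X$ at the encoder width. No gap is required of $Y$, no alignment step is used, and the factor $\min\{T,1/\gamma\}$ is optimal up to logarithms.

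Suppose further that the data satisfy Hanson–Wright concentration, have a constant eigengap, and give each source at least order $d^2$ samples. Then for *every* balanced partition chosen independently of the initialization, one sufficiently long round of FedAvg loses only polylogarithmically many features, with the same probability. In a model with one class per source, the downstream accuracy tends to one, while minimum-norm supervised representation learning stays at chance. The guarantee extends to all later rounds when the heterogeneity is below an inverse polylogarithmic threshold.

## 1 Introduction

Unlabeled data are often collected by many devices, each of which sees a different part of the world. Federated averaging (FedAvg; McMahan et al., 2017) lets these devices train locally and then average their weights. Under supervised losses, heterogeneous data can pull the local models far apart. Wang et al. (2023) found that self-supervised learning (SSL) behaves differently. Its accuracy changed little under long local training, low participation, and partitions with a single class per source. In one experiment, the distance from local to global weights was about ten times smaller than with labels.

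Their theory, and its extension by Chen et al. (2026), compares the *subspaces* spanned by minimizers of a linear SSL objective on specially constructed data. FedAvg, however, averages *weights*. Each minimizer belongs to an orbit of rotated copies, and copies chosen by different sources can cancel. Wang et al. point out this difficulty and address it with an alignment regularizer.

Which copy a source returns is determined by a nonconvex trajectory that can pass near many saddles. Grönwall's inequality bounds the divergence of two trajectories by $e^{O(T)}$. This is already polynomial in the dimension at times $T\asymp\log d$, when features are learned. We therefore ask:

> *Does a shared random initialization keep self-supervised weights aligned, however the data are split?*

We show that it does for the linear objective under gradient flow, provided the data are sufficiently concentrated. Two facts combine. From a Gaussian initialization, the nonconvex flow is as stable as a convex one, up to logarithms. Also, splitting concentrated data into $K$ equal parts changes the SSL target by only $O(\log K)$ in Frobenius norm, whereas an encoder with $m$ strong features has norm of order $\sqrt m$.

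**Contributions.** (i) We bound the drift between runs on different data, for every encoder width $2\le m<d$ and every initialization scale (Theorem 3). The main tool is a dimension-free perturbation bound for random subspaces (Theorem 4). (ii) We deduce a guarantee for one-round FedAvg that assumes concentration and an eigengap of the population, and only a minimum size of the local datasets (Theorem 6). (iii) We separate Dec-SSL from minimum-norm supervised learning in downstream accuracy (Theorem 7), and we bound the error over further rounds (Theorem 8). Appendix A discusses related work in detail.

## 2 Preliminaries and Overview

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Distances between matrices are Frobenius distances. $P[W]$ is the orthogonal projector onto the column space of $W$. The letters $C,c$ denote positive absolute constants.

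**Self-supervised objective.** The encoder is $x\mapsto U^\top x$, with $U\in\mathbb R^{d\times m}$ and $2\le m<d$. Following Liu et al. (2021) and Wang et al. (2023), source $k\in[K]$ minimizes
$$-\hat{\mathbb E}_k\langle U^\top(x+\xi),U^\top(x+\xi')\rangle+\tfrac12\|UU^\top\|_F^2,$$
where $\xi,\xi'$ are independent standard Gaussian augmentations. Let $X_k=\hat{\mathbb E}_k\,xx^\top$. Up to a constant and a factor of two, this objective is $L_{X_k}$, where
$$L_X(U)=\tfrac14\|X-UU^\top\|_F^2 .$$

The *gap* of $X\succeq0$ is $\gamma=\lambda_m(X)-\lambda_{m+1}(X)$. Let $V=[v_1,\dots,v_m]$ contain its top eigenvectors. If $\gamma>0$, the minimizers of $L_X$ form the orbit $\mathcal M_X=\{X^{1/2}VO:O^\top O=I_m\}$.

**Decentralized training.** The server draws $U_0=\alpha G$, where $\alpha>0$ and $G$ has independent $\mathcal N(0,1)$ entries. Let $U_X(t)$ solve
$$\dot U=-\nabla L_X(U)=(X-UU^\top)U,\qquad U(0)=U_0. \tag{1}$$
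One round of FedAvg with local time $T\ge1$ returns $\bar U=\sum_kp_kU_{X_k}(T)$. Here $p$ is a probability vector, whose zero entries represent sources that do not participate. The data, the partition and $p$ are independent of $G$. For a failure probability $\delta\in(0,1/2)$, put
$$\ell=\log(dKT/\delta)+|\log\alpha| .$$

### 2.1 Overview of the study

We measure representation quality by summing the deficits in the representability vector of Wang et al., taken in the eigenbasis.

**Definition 1 (Features lost).** For $X$ with positive gap,
$$\operatorname{lost}_X(U)=\sum_{i\le m}\big(1-\|P[U]v_i\|^2\big)\in[0,m].$$

For $U^*\in\mathcal M_X$ we have $(I-P[U])U^*=(I-P[U])(U^*-U)$. Hence
$$\operatorname{lost}_X(U)\le\operatorname{dist}(U,\mathcal M_X)^2/\lambda_m(X). \tag{2}$$

**Questions of interest.** (i) How far apart do local weights drift, and how much can the partition matter (§3)? (ii) Can the average solve the task that defined the partition (§4)? (iii) What happens in later rounds (§5)? Deferred proofs are in Appendix B.

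## 3 A Shared Random Initialization Keeps Local Weights Aligned

### 3.1 Similar subspaces are not enough

**Proposition 2 (Averaging can lose every feature).** There are two sources with arbitrarily close second moments, and a shared deterministic initialization, such that the following holds when training runs to convergence. Centralized training reaches a global minimizer. Each local model has an arbitrarily small value of $\operatorname{lost}_X$. FedAvg loses all $m$ features in every round.

*Proof.* Take $d=2m$ and a small $\vartheta>0$. Let $v_\pm=(\cos\vartheta,\pm\sin\vartheta)^\top$ and $X_\pm=v_\pm v_\pm^\top\otimes I_m$, with equal weights. The pooled matrix is $X=\operatorname{diag}(\cos^2\vartheta,\sin^2\vartheta)\otimes I_m$.

Start at $u_0\otimes I_m$, where $u_0=(a,1)^\top$ and $0<a<\tan\vartheta$. All flows keep the form $u(t)\otimes I_m$. The centralized flow tends to $u=(\cos\vartheta,0)^\top$. The local flows tend to $\operatorname{sign}(v_\pm^\top u_0)v_\pm=\pm v_\pm$, and each loses $m\sin^2\vartheta$ features. Their average is $(0,\sin\vartheta)^\top$, which loses all $m$. Restarting there produces the same signs. ∎

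A positive result must therefore use the randomness of the initialization.

### 3.2 The stability theorem

**Theorem 3 (Stability of the weights).** Let $X,X_1,\dots,X_K\succeq0$ with $\|X\|\le1$. Let $\gamma\ge0$ be the gap of $X$, and let
$$\varepsilon\ge\frac1d+\sum_kp_k\|X_k-X\|_F .$$

**(a)** With probability at least $1-\delta$,
$$\sum_kp_k\|U_{X_k}(T)-U_X(T)\|_F\le\frac{C\ell}{\delta}\,\min\Big\{T,\frac{\ell}{\gamma}\Big\}\,\varepsilon . \tag{3}$$
If $\gamma>0$ and $T\ge C\ell/\gamma$, then on the same event $\operatorname{dist}(U_X(T),\mathcal M_X)\le1/d$.

**(b)** For every $Y\succeq0$ with $\|Y\|\le1$, there is also the bound
$$\mathbb E\|U_Y(T)-U_X(T)\|_F\le CT^2\|Y-X\|_F,$$
which does not depend on $d$, $m$ or $\alpha$.

The reference $X$ may be the pooled or the population second moment. In (a), the local matrices need no gap and no norm bound, and $\varepsilon$ need not be small. The left side of (3) bounds $\|\bar U-U_X(T)\|_F$.

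The factor $\min\{T,1/\gamma\}$ is optimal up to logarithms. Let $\lambda_m=1$ and $\lambda_{m+1}=1-\gamma$, and obtain $Y$ by rotating $X$ through an angle $\vartheta$ in the plane of $v_m,v_{m+1}$. Then
$$\operatorname{dist}(\mathcal M_X,\mathcal M_Y)\ge|\sin\vartheta|=\|X-Y\|_F/(\sqrt2\gamma).$$
By (a), both flows are within $1/d$ of these orbits once $T\ge C\ell/\gamma$. Thus even optimal alignment after training could improve (3) by only logarithmic factors, for fixed $\delta$.

The proof rests on the following statement, which needs no spectral assumption.

**Theorem 4 (Exponentials act stably on random subspaces).** Let $2\le m\le n-2$, and let $G\in\mathbb R^{n\times m}$ be standard Gaussian. For all symmetric $M,M'\in\mathbb R^{n\times n}$,
$$\mathbb E\big\|P[e^MG]-P[e^{M'}G]\big\|_F\le C\|M-M'\|_F .$$

**Intuition and implication.** For an individual $G$, the sensitivity can be exponentially large. Theorem 4 shows that such initializations are rare enough for the mean sensitivity to be constant.

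To pass from subspaces to weights, we lift (1) to a moving orthonormal frame that never rotates within its own span. The relative rotation of two such frames is at most the time integral of their speeds multiplied by the distance between their spans. The speeds are $\tilde O(1/t)$. The distance is $O(t\varepsilon)$ at first and $O(\varepsilon/\gamma)$ later. Integration gives (3).

### 3.3 Every partition of concentrated data is benign

We now bound the heterogeneity from a property of the population. We allow each record to contain $J$ patches, which share the encoder and over which the loss is averaged. The usual setting is $J=1$.

**Assumption 5.** There are $N$ independent records, each consisting of $J$ independent copies of a vector $x$. The matrix $\Sigma=\mathbb Exx^\top$ has $\|\Sigma\|\le1$ and gap $\gamma>0$. For some $b>0$, every symmetric $A$ with $\|A\|_F=1$ satisfies
$$\mathbb E\exp\big(s\langle A,xx^\top-\Sigma\rangle\big)\le e^{b^2s^2}\qquad(|s|\le1/b). \tag{4}$$

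Condition (4) holds with $b=O(1)$ when $x=\mu+Bz$, where $\|\mu\|,\|B\|\le1$ and $z$ has independent centered $O(1)$-subgaussian coordinates (Rudelson and Vershynin, 2013). It also holds for $O(1)$-Lipschitz images of a standard Gaussian with bounded mean (Adamczak, 2015).

**Theorem 6 (One round suffices for every partition).** Under Assumption 5, let $n_0\ge d^2+\log(1/\delta)$ be an integer. Split the records into $K$ parts of size at least $n_0$. The splitting rule may inspect all data and labels, but not $G$. Put
$$h=\frac{\log(eN/n_0)}J,\qquad\varepsilon=\frac1d+12b(\sqrt h+h),\qquad\Delta=\frac{C\ell^2\varepsilon}{\gamma\delta}.$$
If $T\ge C\ell/\gamma$, then with probability at least $1-2\delta$:

1. $1/d+\max_k\|X_k-\Sigma\|_F\le\varepsilon$;
2. $\bar U$ is within $\Delta$ of $\mathcal M_\Sigma$, and within $\Delta$ of the weights trained on the pooled data for time $T$ from $U_0$;
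3. $\operatorname{lost}_\Sigma(\bar U)\le\Delta^2/\gamma$.

For example, take equal parts, $J=1$, $\alpha=d^{-1/2}$, constant $b,\gamma,\delta$, and $K,T\le\operatorname{poly}(d)$. Then FedAvg loses $O(\log^4d\,\log^2(eK))$ of its $m$ features. This covers splits by label, by feature cluster, or by an adversary.

The theorem says that averaging does little damage. It does not claim that the average is better than each local model.

## 4 Dec-SSL Can Succeed Where Learning from Labels Fails

The few features lost could be the ones that the partition was built on. With many classes, however, there are too few of them to matter, as the next example shows.

Let $x=(1,z,z'/2)\in\mathbb R^d$, where $z\in\mathbb R^K$ and $z'$ are independent standard Gaussian vectors. The label is $y=\arg\max_cz_c$. Source $k$ holds the conditional law of $x$ given $y=k$, so it sees a single class. Take $m=K+1$, $p_k=1/K$ and $\alpha=d^{-1/2}$.

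The supervised baseline is the Dec-SLRep rule analyzed by Wang et al. Source $k$ chooses $u\in\mathbb R^{m\times d}$ and $v\in\mathbb R^{K\times m}$ to minimize $\|u^\top u\|_F^2+\|v^\top v\|_F^2$. The constraint is $[vux]_k\ge[vux]_c+1$ for all $c\ne k$, almost surely on its data. The server averages the encoders $u$.

**Theorem 7 (One class per source).** Let $K$ be sufficiently large, $K+2\le d\le K^2$, and $C\log K\le T\le K^{10}$.

**(a)** With probability at least $1-1/\log K$, the one-round Dec-SSL encoder admits a linear classifier with error $O(K^{-1/4})$.

**(b)** Every classifier on the Dec-SLRep encoder has accuracy $1/K$.

Part (b) relies on the constant coordinate, which acts as a bias, and on the minimum-norm rule. A supervised source can fit its only label without using $z$. A self-supervised source must represent the variation within its class, and Theorem 3 shows that the sources do so in compatible coordinates.

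## 5 Extensions: Further Rounds

Let $\bar U_1=\bar U$. In round $r+1$, each source runs its flow from $\bar U_r$ for time $T$, and the server takes any convex combination $\bar U_{r+1}$ of the results. These later combinations may be chosen adaptively.

**Theorem 8 (Later rounds).** In Theorem 3, suppose that $\gamma>0$, $T\ge C\ell/\gamma$, and $\varepsilon\ge1/d+\max_k\|X_k-X\|_F$. Let $\Delta=C\ell^2\varepsilon/(\gamma\delta)$. With probability at least $1-\delta$, the following hold for all $r\ge1$.

**(a)** $\operatorname{dist}(\bar U_r,\mathcal M_X)\le(3T\sqrt{2+\varepsilon})^{r-1}\Delta$.

**(b)** If $\varepsilon\le c_\gamma\delta/\ell^2$, then $\operatorname{dist}(\bar U_r,\mathcal M_X)\le4^{1-r}\Delta+C_\gamma\varepsilon$. The constants $c_\gamma,C_\gamma>0$ depend only on $\gamma$.

When $T$, $\varepsilon$ and $\Delta$ are polylogarithmic, part (a) keeps the error polylogarithmic for any fixed number of rounds. Part (b) covers all rounds and all participation patterns. By Theorem 6, for constant $b,\gamma,\delta$ it applies to every partition into equal parts once $J\gtrsim\ell^4\log(eK)$ and $d\gtrsim\ell^2$.

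We do not prove a bound uniform over rounds for large $\varepsilon$. Later rounds do not start from a Gaussian matrix, and Proposition 2 shows that bad starting points exist.

## 6 Conclusion

For linear SSL under gradient flow, a shared Gaussian initialization aligns the local weights, with worst-case sensitivity within logarithmic factors of optimal alignment. For concentrated data with an eigengap, this makes one round of FedAvg robust to every partition into sufficiently large parts. Nonlinear encoders, stochastic gradients, and unboundedly many rounds at large heterogeneity remain open.

## Appendix A: Detailed Related Work

**Decentralized representation learning.** Wang et al. (2023) and Chen et al. (2026) study the representability of minimizers under explicit label-skew constructions. Our theorems concern the weights that training returns. Their data assumptions differ from ours, and we do not claim their bounds as special cases. Louizos et al. (2024) relate local and global contrastive objectives through mutual information. Collins et al. (2022) analyze FedAvg for multi-task regression with an exactly shared representation. Ma and Obuchi (2026) study a similar orthogonal ambiguity in federated regression. They resolve it by having each source return the minimizer nearest to the broadcast model.

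**Averaging and alignment.** One-round distributed PCA uses sign fixing (Garber et al., 2017), projector averaging (Fan et al., 2019), or Procrustes alignment (Charisopoulos et al., 2021). McMahan et al. (2017) observed empirically that a common initialization helps weight averaging, and Frankle et al. (2020) studied when related runs remain linearly connected. Ferbach et al. (2023) prove connectivity for wide networks after permuting neurons. Theorem 3 needs neither realignment nor large width.

**Stability and random subspaces.** Hardt et al. (2016) obtain drift linear in training time for convex losses. Their nonconvex bound uses rapidly decaying step sizes. Mohammadi et al. (2024) study the stability of the equilibria of (1) for a fixed target. The closest result to Theorem 4 that we know is by Carmon et al. (2019). For $m=1$, they show that the *expected* projector is Lipschitz, using the sign symmetry that we also use. We bound the expected distance between two projectors built from the same $G$, uniformly in their rank.

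**Borrowed techniques.** The explicit solution of Oja-type flows is classical (Yan et al., 1994). The graph representation in Lemma 11 is standard in randomized subspace iteration (Halko et al., 2011; Saibaba, 2018). Testing an inverse on one random direction follows Sankar et al. (2006). The subset bound in §B.3 is a standard resilience argument (Steinhardt et al., 2018). The local contraction in §B.5 is of the kind used by Tu et al. (2016).

## Appendix B: Theoretical Analysis

If symmetric matrices $X,Y$ have eigenpairs $(\lambda_i,v_i)$ and $(\mu_j,u_j)$, then
$$v_i^\top(f(X)-f(Y))u_j=(f(\lambda_i)-f(\mu_j))\,v_i^\top u_j. \tag{5}$$
Thus a scalar Lipschitz constant of $f$ is also a Frobenius Lipschitz constant. Identity (5) also gives the Davis–Kahan bound: spectral projectors $\Pi$ of $X$ and $\Pi'$ of $Y$, for sets at distance at least $s$, satisfy $\|\Pi\Pi'\|_F\le\|X-Y\|_F/s$.

### B.1 Proof of Theorem 4

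Fix a positive diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_n)$. Let $\mathcal S$ be the column space of $G$, and define
$$P=P[DG],\quad H=G^\top D^2G,\quad A=D(I-P)D,\quad B=D^{-1}PD^{-1}=GH^{-1}G^\top,$$
$$\bar a=\frac{\operatorname{tr}A}{m-1},\qquad\bar b=\frac{\operatorname{tr}B}{n-m-1},\qquad\omega=\sqrt{\bar a\bar b}.$$
All of these except $H$ depend on $G$ only through $\mathcal S$.

Let $z=G(G^\top G)^{-1}e_1$, so that $(H^{-1})_{11}=z^\top Bz$. The quantity $\|z\|^{-2}$ is the squared distance from the first column of $G$ to the span of the others, so it has law $\chi^2_{n-m+1}$. By orthogonal invariance, it is independent of the pair $(\mathcal S,z/\|z\|)$, and $z/\|z\|$ is uniform on the unit sphere of $\mathcal S$. The same holds for every column. Therefore
$$\mathbb E[\operatorname{tr}H^{-1}\mid\mathcal S]=\bar b,\qquad
\mathbb E\Big[\sqrt{(H^{-1})_{11}}\,\Big|\,\mathcal S\Big]\ge\sqrt{\frac{2\operatorname{tr}B}{\pi m(n-m+1)}}. \tag{6}$$
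The inequality uses $\mathbb E\|z\|\ge(n-m+1)^{-1/2}$, concavity of the square root, and $\mathbb E|u_1|\ge\sqrt{2/(\pi m)}$ for a uniform unit vector $u\in\mathbb R^m$.

**Lemma 9.** $\mathbb E\omega\le C$, uniformly in $D,n,m$.

*Proof.* By (6), it suffices to bound $\mathbb E\sqrt Z$, where $Z=\operatorname{tr}A\cdot(H^{-1})_{11}$. Condition on all columns of $G$ except the first, $g$. Let $A'$ be defined like $A$ from the other columns. One Gram–Schmidt step gives
$$(H^{-1})_{11}=\frac1{g^\top A'g},\qquad A=A'-\frac{A'gg^\top A'}{g^\top A'g}.$$
Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A'/\operatorname{tr}A'$. In its eigenbasis,
$$Z=\frac{\sum_la_l(1-a_l)g_l^2}{q^2},\qquad q=\sum_la_lg_l^2 .$$

Suppose $a_1\le1/4$. Then $(a_l)$ is a convex combination of uniform distributions on four coordinates. Convexity gives $\mathbb EZ\le\mathbb Eq^{-1}\le\mathbb E[4/\chi_4^2]=2$.

Suppose $a_1>1/4$. Put $\beta=1-a_1$ and $q'=\sum_{l\ge2}a_lg_l^2$. Here $\beta>0$, since $A'$ has rank $n-m+1\ge3$. The numerator of $Z$ is at most $\beta q+q'$, and $q\ge(a_1g_1^2q')^{1/2}$. Hence
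$$\sqrt Z\le\sqrt\beta\,(a_1g_1^2)^{-1/4}(q')^{-1/4}+\frac{\sqrt{q'}}{a_1g_1^2+q'} .$$
By convexity, $\mathbb E(q')^{-1/4}\le\beta^{-1/4}\mathbb E|g_1|^{-1/2}$. By independence, the first term therefore has bounded mean. For the second, bound the density of $g_1$ by $(2\pi)^{-1/2}$ and integrate over $g_1$. The result is at most $\sqrt{\pi/(2a_1)}$. ∎

Call $f(G)=\sum_{|S|=m}c_S\det(G_S)^2$ a *minor form* if the coefficients $c_S$ are nonnegative and not all zero. Here $G_S$ consists of the rows indexed by $S$. Call $\phi$ *admissible* if $\phi=f_1/\sqrt{f_2f_3}$ for minor forms $f_1,f_2,f_3$. An admissible function depends only on $\mathcal S$.

**Lemma 10.** For every admissible $\phi$ and all $i,j$,
$$\mathbb E[B_{jj}\phi]\le60\,\mathbb E[\bar b\phi],\qquad\mathbb E[A_{ii}\phi]\le60\,\mathbb E[\bar a\phi].$$

*Proof.* Condition on all rows of $G$ except row $j$, written $g\in\mathbb R^m$. Then $H=H_0+D_j^2gg^\top$, with $H_0\succ0$ almost surely. Let $(c_l,u_l)$ be the eigenpairs of $H_0^{-1}$, in decreasing order. Interlacing gives
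$$\tau:=\operatorname{tr}H^{-1}\ge c':=\sum_{l\ge2}c_l.$$
Split $g$ into its components along $u_1$ and orthogonal to $u_1$. Use $H^{-1}\preceq\tau I$ on the first component and $H^{-1}\preceq H_0^{-1}$ on the second. This gives
$$B_{jj}=g^\top H^{-1}g\le\tau W,\qquad W=2\langle u_1,g\rangle^2+2\sum_{l\ge2}\frac{c_l}{c'}\langle u_l,g\rangle^2 .$$
The form $W$ is positive semidefinite and has trace $4$.

Call a function of $g$ *elementary* if it is a nonnegative constant plus a positive semidefinite quadratic form. Minor forms are elementary. By Cauchy–Binet, so are $\det H$ and $f_0=\tau\det H=\operatorname{tr}\operatorname{adj}H$. We have
$$\tau\phi=f_0f_1\cdot(\det H)^{-1}f_2^{-1/2}f_3^{-1/2}.$$
Apply $x^{-\nu}=\Gamma(\nu)^{-1}\int_0^\infty s^{\nu-1}e^{-sx}\,ds$ to the three negative powers. Their product with the standard Gaussian density is then a positive mixture of centered Gaussian densities, each with covariance at most $I$.

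Let $\mathbb E'$ denote expectation under one of these Gaussians. Three facts hold.

- $\mathbb E'W\le4$.
- Every elementary $f$ satisfies $(\mathbb E'f^3)^{1/3}\le15^{1/3}\,\mathbb E'f$, by diagonalization and Minkowski's inequality.
- Two elementary functions have nonnegative covariance, by Wick's formula.

Hölder's inequality now gives
$$\mathbb E'[Wf_0f_1]\le15\,\mathbb E'W\,\mathbb E'f_0\,\mathbb E'f_1\le60\,\mathbb E'[f_0f_1].$$
Integrate over the mixture and over the other rows, and use (6):
$$\mathbb E[B_{jj}\phi]\le60\,\mathbb E[\tau\phi]=60\,\mathbb E[\bar b\phi].$$

For the second claim, apply the first to the uniformly random $(n-m)$-dimensional subspace $\mathcal S^\perp$ and the matrix $D^{-1}$. Since $D^{-1}\mathcal S^\perp=(D\mathcal S)^\perp$, this replaces $B$ by $A$ and $\bar b$ by $\bar a$. The squared minors of $\mathcal S^\perp$ are proportional to the complementary squared minors of $\mathcal S$, so the admissible functions are unchanged. ∎

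*Proof of Theorem 4.* By integration along the segment from $M$ to $M'$, it suffices to prove $\mathbb E\|\dot P\|_F\le C\|E\|_F$. Here $\dot P$ is the derivative of $P[e^{M+sE}G]$ at $s=0$, for arbitrary symmetric $M,E$. By orthogonal invariance, assume that $D=e^M$ is diagonal.

The derivative of the exponential has entries $\dot D_{ij}=E_{ij}\int_0^1D_i^sD_j^{1-s}\,ds$. We can therefore write $\dot D=F'D+DF$, where $|F_{ij}|,|F'_{ij}|\le|E_{ij}|$, and $F_{ij}=0$ unless $D_i>D_j$. The matrix $\dot P$ is the sum of $(I-P)\dot DD^{-1}P$ and its transpose. Thus
$$\|\dot P\|_F\le\sqrt2\,\|E\|_F+\sqrt{2\operatorname{tr}(F^\top AFB)} .$$

Multiply the rows of $G$ by independent random signs. This preserves its law and conjugates $A$ and $B$ by the sign matrix. Average the expression
$$\operatorname{tr}(F^\top AFB)=\sum_{i,j,i',j'}F_{ij}F_{i'j'}A_{ii'}B_{jj'}$$
over the signs. Only terms whose indices pair up survive. Since $F_{ii}=0$ and $F_{ij}F_{ji}=0$, the average is $\sum_{ij}F_{ij}^2A_{ii}B_{jj}$. Jensen's inequality and Cauchy–Schwarz give
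$$\mathbb E\sqrt{\operatorname{tr}(F^\top AFB)}\le(\mathbb E\omega)^{1/2}\Big(\sum_{ij}F_{ij}^2\,\mathbb E\frac{A_{ii}B_{jj}}\omega\Big)^{1/2}.$$

By Cauchy–Binet,
$$P_{ii}\det H=\sum_{S\ni i}\det((DG)_S)^2,\qquad(1-P_{ii})\det H=\sum_{S\not\ni i}\det((DG)_S)^2 .$$
Hence $A_{ii}$, $\bar a$ and $\bar b$ are minor forms divided by $\det H$. It follows that $A_{ii}/\omega$ and $\bar b/\omega$ are admissible. Two applications of Lemma 10 yield
$$\mathbb E\frac{A_{ii}B_{jj}}\omega\le60\,\mathbb E\frac{A_{ii}\bar b}\omega\le60^2\,\mathbb E\frac{\bar a\bar b}\omega=60^2\,\mathbb E\omega .$$
Lemma 9 completes the proof. ∎

### B.2 Proof of Theorem 3

Fix $Y\succeq0$ and write $E=Y-X$.

**Step 1: Lifting the flow.** For $x\ge0$ and $t>0$, define
$$D_t(x)=\Big(2\int_0^te^{2sx}ds\Big)^{1/2},\qquad
\kappa_t(x)=\partial_t\log D_t(x)=\frac{e^{2tx}}{D_t(x)^2}=\frac x{1-e^{-2tx}} .$$
The derivative $\partial_x\log D_t$ is the mean of a nondecreasing density on $[0,t]$. Also $\kappa_t(x)=\frac x2(1+\coth tx)$. Hence
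$$t/2\le\partial_x\log D_t\le t,\qquad0\le\kappa_t'\le1,\qquad\kappa_t(0)=\frac1{2t},\qquad\kappa_t(x)\ge x. \tag{7}$$

Let $U=U_Y$, and let $R$ solve $\dot R=-RU^\top U$ with $R(0)=I_m$. Both $U$ and $e^{tY}U_0R$ solve the linear equation $\dot W=YW-WU^\top U$, so they coincide. Differentiation then gives $\frac d{dt}(RR^\top)^{-1}=2U_0^\top e^{2tY}U_0$, and so
$$(RR^\top)^{-1}=I+U_0^\top D_t(Y)^2U_0.$$
Consequently
$$Q_Y(t)=\begin{pmatrix}D_t(Y)U_0\\I_m\end{pmatrix}R(t)$$
has orthonormal columns. Let $q_Y$ be its upper block, $P_Y=Q_YQ_Y^\top$, and $\Omega_Y=\kappa_t(Y)\oplus0_m$. Since $U^\top U=Q_Y^\top\Omega_YQ_Y$, we obtain
$$U_Y=\kappa_t(Y)^{1/2}q_Y,\qquad\dot Q_Y=(I-P_Y)\Omega_YQ_Y,\qquad Q_Y(0)=\begin{pmatrix}0\\I_m\end{pmatrix}. \tag{8}$$

**Step 2: From subspaces to frames.** Put $\theta(t)=\|P_X(t)-P_Y(t)\|_F$. By (8),
$$\frac d{dt}(Q_X^\top Q_Y)=\dot Q_X^\top(I-P_X)Q_Y+Q_X^\top(I-P_Y)\dot Q_Y .$$
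Also $Q_Y-Q_X=Q_X(Q_X^\top Q_Y-I)+(I-P_X)Q_Y$. The frames agree at time zero, so
$$\|Q_Y(T)-Q_X(T)\|_F\le\theta(T)+\int_0^T(\|\dot Q_X\|+\|\dot Q_Y\|)\,\theta(t)\,dt. \tag{9}$$

Apply Theorem 4 in dimension $d+n'$ to $M=\log(\alpha D_t(X))\oplus(-\frac12\log n')I_{n'}$, and to the analogous $M'$ built from $Y$. By (5) and (7), $\|M-M'\|_F\le t\|E\|_F$.

The common lower block is $G'/\sqrt{n'}$, where $G'\in\mathbb R^{n'\times m}$ is Gaussian. Replacing it by $(G'^\top G'/n')^{1/2}$ does not change the distance between the projectors. This matrix tends to $I_m$ almost surely as $n'\to\infty$. Fatou's lemma gives
$$\mathbb E\theta(t)\le Ct\|E\|_F. \tag{10}$$

**Step 3: Speed and localization.** Let $V_Y$ be a fixed choice of top $m$ eigenvectors of $Y$. For $\rho=e^{C_0\ell}$, consider the event
$$\mathcal G_Y=\Big\{\Big\|\begin{pmatrix}U_0\\I_m\end{pmatrix}(V_Y^\top U_0)^{-1}\Big\|\le\rho\Big\}.$$
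The norm is at most $(\|G\|_F+1/\alpha)\|(V_Y^\top G)^{-1}\|_F$. Each row of the inverse has norm distributed as $1/|\mathcal N(0,1)|$. So for $\eta\in(0,1)$, outside an event of probability $2\eta$, the norm is at most $(d/\eta+1/\alpha)d^{3/2}/\eta$.

Take $\eta=\delta/(4K+4)$ and a large absolute constant $C_0$. Then $\rho\ge d$, and $\mathcal G=\mathcal G_X\cap\bigcap_k\mathcal G_{X_k}$ has probability at least $1-\delta/2$. Set $T_0=32(\log\rho)/\gamma$, with $T_0=\infty$ if $\gamma=0$.

**Lemma 11.** Let $\rho_t=\rho\max\{1,t^{-1/2}\}$. On $\mathcal G_Y$, for all $t>0$,
$$\|\dot Q_Y(t)\|\le(2\log\rho_t+5)/t. \tag{11}$$
If $\gamma>0$, let $\Pi$ project onto the top $m$ eigenvectors of $X\oplus0_m$. Then for $t\ge T_0$,
$$\|P_Y(t)-\Pi\|_F\le6\|E\|_F/\gamma+d^{-2}. \tag{12}$$

*Proof.* Work in the eigenbasis of $Y\oplus0_m$, with eigenvalues $\mu_1\ge\dots\ge\mu_{d+m}$ and the added coordinates last. The range of $Q_Y$ is that of $\hat D\hat G$, where
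$$\hat D=\operatorname{diag}(D_t(\mu_j)),\qquad\hat G=\begin{pmatrix}U_0\\I_m/\sqrt{2t}\end{pmatrix}.$$
Use the subscript $+$ for the first $m$ coordinates and $-$ for the rest. On $\mathcal G_Y$, the matrix $\Gamma=\hat G_-\hat G_+^{-1}$ has norm at most $\rho_t$.

Let $x$ be a unit vector in the range of $Q_Y$, and let $y$ be a unit vector orthogonal to that range. Then
$$\hat D_-^{-1}x_-=\Gamma\hat D_+^{-1}x_+,\qquad\hat D_+y_+=-\Gamma^\top\hat D_-y_- .$$
Compare the diagonal entries of $\hat D$ with $D_t(\mu_m)$, using (7). This gives
$$\sum_{j>m}e^{t(\mu_m-\mu_j)}x_j^2\le\rho_t^2,\qquad\sum_{j\le m}e^{t(\mu_j-\mu_m)}y_j^2\le\rho_t^2. \tag{13}$$

By (8), $\|\dot Q_Y\|$ is the supremum of $y^\top(\Omega_Y-\kappa_t(\mu_m)I)x$ over such $x,y$. The $j$-th diagonal entry of this matrix has magnitude at most $|\mu_j-\mu_m|+1/(2t)$. Apply $s\le\log\rho_t+e^s/\rho_t$ with $s=t|\mu_j-\mu_m|/2$. By Cauchy–Schwarz and (13),
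$$\sum_j|\mu_j-\mu_m|\,|x_jy_j|\le\frac2t(\log\rho_t+2).$$
This proves (11).

For (12), note that $T_0\ge1$, so $\rho_t=\rho$. Let $\nu=(\lambda_m(X)+\lambda_{m+1}(X))/2$. We use (13) and the Davis–Kahan bound in two cases.

- If $\mu_m\ge\nu$, let $\Pi'$ project onto the coordinates with $\mu_j>\nu-\gamma/4$. Then $\|(I-\Pi')P_Y\|_F\le\sqrt m\rho e^{-\gamma t/8}$ and $\|(I-\Pi)\Pi'\|_F\le4\|E\|_F/\gamma$. Their sum bounds $\|(I-\Pi)P_Y\|_F$.
- If $\mu_m<\nu$, let $\Pi'$ project onto the fewer than $m$ coordinates with $\mu_j\ge\nu+\gamma/4$. Then $\|\Pi'(I-P_Y)\|_F\le\sqrt m\rho e^{-\gamma t/8}$ and $\|\Pi(I-\Pi')\|_F\le4\|E\|_F/\gamma$. Their sum bounds $\|\Pi(I-P_Y)\|_F$.

Since $\Pi$ and $P_Y$ have equal rank, both bounded quantities equal $\|P_Y-\Pi\|_F/\sqrt2$. Finally, $\sqrt{2m}\,\rho e^{-\gamma t/8}\le\sqrt{2m}\,\rho^{-3}\le d^{-2}$. ∎

Now take $Y=X_k$, and put $\varepsilon_Y=\|E\|_F+1/d$. On $\mathcal G$, inequality (12) for $X$ and for $Y$ gives $\theta(t)\le C\varepsilon_Y/\gamma$ for $t\ge T_0$.

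Insert (11) into (9). By (10), the integral up to $\min\{T,T_0\}$ contributes at most $C\ell\min\{T,T_0\}\varepsilon_Y$ in expectation on $\mathcal G$. If $T>T_0$, the remainder is at most $C(\ell\varepsilon_Y/\gamma)\log T\le C\ell T_0\varepsilon_Y$. The term $\theta(T)$ is bounded in the same way. Hence
$$\mathbb E\big[\|Q_Y(T)-Q_X(T)\|_F\mathbf 1_{\mathcal G}\big]\le C\ell\min\{T,\ell/\gamma\}\,\varepsilon_Y. \tag{14}$$

**Step 4: Returning to the weights.** Let $\psi=\kappa_T^{1/2}$. By (8), at time $T$,
$$U_X-U_Y=(\psi(X)-\psi(Y))q_X+\psi(Y)(q_X-q_Y).$$
The function $(\psi-2)_+$ is $1$-Lipschitz and vanishes on the spectrum of $X$. So $\psi(Y)$ is a matrix of operator norm at most $2$ plus a matrix of Frobenius norm at most $\|E\|_F$. Therefore
$$\|U_X-U_Y\|_F\le\|(\psi(X)-\psi(Y))q_X\|_F+2\|Q_X-Q_Y\|_F+2\|E\|_F. \tag{15}$$
By (7), $\psi$ is $\sqrt T$-Lipschitz. The first term is thus at most $\sqrt T\|E\|_F$, which suffices for $T\le T_0$.

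Suppose $T\ge T_0$ and $\mathcal G$ holds. For $\lambda\ge\lambda_m(X)\ge\gamma$ and $\mu\ge0$,
$$|\psi(\lambda)-\psi(\mu)|\le|\lambda-\mu|/\psi(\lambda)\le|\lambda-\mu|/\sqrt\gamma .$$
By (5), $\|(\psi(X)-\psi(Y))V\|_F\le\|E\|_F/\sqrt\gamma$. Also $\|(I-VV^\top)q_X\|_F\le d^{-2}$ by (12), and $\|\psi(X)-\psi(Y)\|\le4+\|E\|_F$. The first term of (15) is then at most $C\varepsilon_Y/\sqrt\gamma$.

In both cases, (14) holds with $U$ in place of $Q$. Sum over $k$ with weights $p_k$ and apply Markov's inequality with failure probability $\delta/2$. This proves (3).

For $T\ge T_0$, inequality (12) with $Y=X$ provides an orthogonal $O$ with $\|q_X-VO\|_F\le d^{-2}$. On $[\gamma,1]$ we have $0\le\psi(\lambda)-\sqrt\lambda\le e^{-2\gamma T}\le\rho^{-64}$. Since $\|\psi(X)\|\le\sqrt{3/2}$, it follows that
$$\|U_X(T)-X^{1/2}VO\|_F\le2d^{-2}\le1/d.$$
This completes (a).

For (b), replace (11) by $\|\dot Q_Y\|\le\|\Omega_Y\|\le1+1/(2t)$, and likewise for $X$. Then (9) and (10) give $\mathbb E\|Q_X-Q_Y\|_F\le CT^2\|E\|_F$. Inequality (15) finishes the proof. ∎

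### B.3 Proof of Theorem 6

Let $X_S$ be the empirical second moment of a set $S$ of records. Put $\eta=3h$. Fix $S$ with $|S|=n_0$ and a symmetric $A$ with $\|A\|_F=1$. Chernoff's bound, using (4) with $s=\min\{1,\sqrt\eta\}/b$, gives
$$\Pr\big[\langle A,X_S-\Sigma\rangle>2b(\sqrt\eta+\eta)\big]\le e^{-n_0J\eta}.$$
There are at most $(eN/n_0)^{n_0}$ such sets. The unit sphere of symmetric matrices has a $1/2$-net of size at most $e^{2d^2}$. Thus, except with probability $e^{2d^2-2n_0}\le\delta$, every set of size $n_0$ satisfies
$$\|X_S-\Sigma\|_F\le4b(\sqrt\eta+\eta)\le12b(\sqrt h+h).$$
For a larger set, $X_S$ is an average over its subsets of size $n_0$, so the bound still holds. This proves item 1 for all partitions simultaneously, and it also covers the pooled data.

Condition on the data and the partition. Apply Theorem 3 with $X=\Sigma$, giving weight $p_k/2$ to source $k$ and weight $1/2$ to the pooled data as one extra source. The triangle inequality gives item 2. Item 3 follows from (2) and $\lambda_m\ge\gamma$. ∎

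### B.4 Proof of Theorem 7

**(a)** Here $\Sigma=\operatorname{diag}(I_{K+1},I/4)$, so $\gamma=3/4$, and (4) holds with an absolute constant $b$. The law of source $k$ has density at most $K$ with respect to the population. For symmetric $A$ with $\|A\|_F=1$, Jensen's inequality gives
$$\langle A,X_k-\Sigma\rangle\le b\log\mathbb E_k\,e^{\langle A,xx^\top-\Sigma\rangle/b}\le b\log(eK).$$
Hence $\|X_k-\Sigma\|_F\le b\log(eK)$.

Apply Theorem 3 with $\delta=1/\log K$, so that $\ell=O(\log K)$. For some orthogonal $O$, we get $\|\bar U-\binom{I_m}0O\|_F\le\Delta=O(\log^4K)$. The coordinate of $O\bar U^\top x$ belonging to class $c$ is therefore $z_c+\xi_c^\top x$, where $\sum_c\|\xi_c\|^2\le\Delta^2$.

Call $c$ *good* if $\|\xi_c\|\le K^{-1/3}$, and predict the good class with the largest score. Put $s=K^{-1/3}(1+2\sqrt{\log K})$. An error requires one of three events.

1. The true class is not good. This has probability at most $\Delta^2K^{-1/3}$.
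2. Some good class has $|\xi_c^\top x|>s$. Gaussian tails bound this probability by $2/K$.
3. The two largest coordinates of $z$ differ by at most $2s$. Given the second largest value $u$, the largest is a standard normal conditioned to exceed $u$. Its density is at most $1+u_+$. This event thus has probability at most $2s(1+\sqrt{2\log(2K)})$.

The total is $O(K^{-1/3}\log^8K)=O(K^{-1/4})$.

**(b)** The point $e_1=(1,0,\dots,0)$ lies in the closed support of every class. By continuity, a feasible pair $(u,v)$ satisfies the margin constraints at $e_1$. Since $e_1^\top x=1$ for all data, $(ue_1e_1^\top,v)$ is also feasible. Its objective is strictly smaller unless $u=ue_1e_1^\top$.

Every optimal local encoder is therefore constant on the data, and so is their average. The labels are uniform, so the accuracy is $1/K$. ∎

### B.5 Proof of Theorem 8

Write $\Delta_r=\operatorname{dist}(\bar U_r,\mathcal M_X)$ and $\Lambda=2+\varepsilon$. On the event of Theorem 3, $\Delta_1+\varepsilon\le\Delta$.

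By (7) and (8), $\bar U_1$ lies in the convex set $\{U:\|U\|^2\le\Lambda\}$. This set contains $\mathcal M_X$. The flows for $X$ and all $X_k$ preserve it, because the top singular value decreases whenever its square exceeds the norm of the target. On this set, $\nabla L_X$ is $4\Lambda$-Lipschitz.

**(a)** Smoothness gives $L_X(\bar U_r)-\min L_X\le2\Lambda\Delta_r^2$. Along the flow of source $k$,
$$\frac d{dt}L_X(U)=\langle(X_k-X)U-\dot U,\dot U\rangle\le\tfrac12\Lambda\varepsilon^2-\tfrac12\|\dot U\|_F^2 .$$
So $\int_0^T\|\dot U\|_F^2\,dt\le4\Lambda\Delta_r^2+\Lambda T\varepsilon^2$. By Cauchy–Schwarz, each source moves at most $\sqrt\Lambda(2\sqrt T\Delta_r+T\varepsilon)$. The same holds for their average. Hence
$$\Delta_{r+1}+\varepsilon\le3T\sqrt\Lambda\,(\Delta_r+\varepsilon),$$
which proves (a).

**(b)** We may assume $\varepsilon\le\gamma/4$. Every $Y\in\{X,X_1,\dots,X_K\}$ then has norm at most $2$ and gap at least $\gamma/2$.

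By the Davis–Kahan bound, $\|V-V_YO\|_F\le C\varepsilon/\gamma$ for some orthogonal $O$. By (5), $\|(X^{1/2}-Y^{1/2})V\|_F\le\varepsilon/\sqrt\gamma$. Thus the orbits $\mathcal M_X$ and $\mathcal M_Y$ are at Hausdorff distance at most $C\varepsilon/\gamma$.

Let $U^*$ be a nearest point of $\mathcal M_Y$ to $U$, and put $Z=U-U^*$. Then $U^{*\top}Z$ is symmetric, so
$$\nabla^2L_Y(U^*)[Z,Z]=\|U^*Z^\top\|_F^2+\|U^{*\top}Z\|_F^2-\langle Y-U^*U^{*\top},ZZ^\top\rangle\ge\frac\gamma2\|Z\|_F^2 .$$
If $\|Z\|_F\le c\gamma$, Taylor expansion gives $\langle\nabla L_Y(U),Z\rangle\ge\frac\gamma4\|Z\|_F^2$ and $\|\nabla L_Y(U)\|_F\le C\|Z\|_F$.

A flow that starts at distance $\zeta\le c\gamma$ from $\mathcal M_Y$ is therefore at distance at most $e^{-\gamma t/4}\zeta$ at time $t$. Its remaining length is at most $C\gamma^{-1}e^{-\gamma t/4}\zeta$. Choose $t_1=t_1(\gamma)$ so that both bounds are at most $\zeta/8$ at time $t_1$. Since $1/d\le\varepsilon\le c_\gamma$ and $T\ge C\log d$, a small enough $c_\gamma$ ensures $T\ge t_1$.

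Suppose that $\Delta_r+C\varepsilon/\gamma\le c\gamma$, and start all flows from $\bar U_r$. Then:

- At time $t_1$, the flow for $X$ is within $\Delta_r/8$ of a point $U^*\in\mathcal M_X$.
- At time $t_1$, each local flow is within $C'_\gamma\varepsilon$ of the flow for $X$, by Grönwall's inequality.
- After time $t_1$, each local flow moves at most $(\Delta_r+C\varepsilon/\gamma)/8$.

All sources thus finish within $\Delta_r/4+C''_\gamma\varepsilon$ of the same point $U^*$, and so does any convex combination of them. This gives
$$\Delta_{r+1}\le\Delta_r/4+C''_\gamma\varepsilon .$$
For small enough $c_\gamma$, the hypothesis $\varepsilon\le c_\gamma\delta/\ell^2$ makes the supposition true at $r=1$, and the recursion preserves it. Iterating proves (b). ∎
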